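# Sharp Bounds on the Mean-Variance Frontier with No-Shorting Constraints and Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study continuous-time mean-variance portfolio selection without short sales. The interest rate is deterministic, while the appreciation rates and the nondegenerate volatilities of the stocks are general adapted processes. For deterministic coefficients, the slope $S$ of the capital market line satisfies $1+S^2=e^K$, where $K$ is the time integral of the squared long-only Sharpe ratio. For random coefficients we determine, for every law $\mu$ on $[0,\infty)$, the exact set of slopes that occur when $K$ has law $\mu$. This set is an interval. Its upper end is given by the inverse first-passage barrier of $\mu$. Its lower end is given by a game against an opponent who chooses a stopping time with law $\mu$. We solve this game by a recursion when $\mu$ is carried by finitely many positive points, and by a limit in general. The solution is a single rule that earns at least the lower slope in all these markets. It holds between zero and one times the feedback portfolio of the deterministic theory. We also obtain both ends in closed form for inverse Gaussian laws, and their long-horizon growth rates under a large deviation hypothesis.

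**Keywords:** mean-variance portfolio selection, short-selling prohibition, random coefficients, efficient frontier, inverse first-passage problem, controller-stopper game

**AMS subject classifications.** 91G10, 93E20, 60G40

## 1 Introduction

Markowitz [20] described the choice between risk and return by the efficient frontier. Zhou and Li [24] computed this frontier in continuous time by linear-quadratic control, and Li, Zhou and Lim [19] did so when stocks cannot be sold short. For deterministic coefficients the frontier is a straight line in the mean–standard-deviation plane, and its slope $S$ satisfies

$$1+S^2=e^{K},\qquad K=\int_0^T\|\bar\theta(t)\|^2dt. \tag{1}$$

Here $\|\bar\theta(t)\|$ is the best instantaneous Sharpe ratio available without short sales. We call $K$ the *tradeoff*. The paper [19] ends by asking what happens when the coefficients are random.

Hu and Zhou [15] answered by expressing the slope through backward stochastic differential equations, and Czichowsky and Schweizer [7] extended this to semimartingales. These equations require the full joint dynamics of prices and coefficients. They do not show how much of (1) survives.

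Formulas are known in special unconstrained models. If the coefficients are independent of the noise that drives the stocks, then $1+S^2=1/Ee^{-K}$ [21, 5]. For constant correlation there is a formula under an auxiliary measure that depends on the dynamics [14]. Work on unknown models has confined the coefficients to a given set [22], or learned deterministic coefficients from data [18]. Large deviation estimates for $K$ are known to yield asymptotic arbitrage [12, 9]. To our knowledge, the range of slopes allowed by a given law of $K$ has not been found, with or without constraints.

This paper finds that range. We assume continuous Itô prices with nondegenerate volatility and a deterministic interest rate. The number of stocks and the filtration are arbitrary. For every law $\mu$ on $[0,\infty)$ we construct two numbers $\underline V(\mu)\le\overline V(\mu)$ and prove the following.

- Over the markets in which $K$ has law $\mu$, the values of $1+S^2$ fill exactly the interval $[\underline V(\mu),\overline V(\mu)]$. The interval is a point only if $K$ is constant (Theorem 4.2).
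- One long-only rule earns at least the lower slope in all these markets. It uses $\mu$ and the coefficients and prices observed so far, but no model of their future evolution. It holds a fraction in $[0,1]$ of the feedback portfolio of [19] (Theorem 4.1).
- Under a large deviation hypothesis on the laws, both ends have closed-form growth rates in the horizon (Theorem 4.4).

We use the tradeoff as a clock, as realized variance is used in model-free option pricing [6]. A market then becomes a stopping time with law $\mu$.

The upper end leads to distribution-constrained optimal stopping [3, 4]. The link between such problems and inverse first-passage barriers [1, 10] is due to Beiglböck, Eder, Elgert and Schmock [4], and our time-reversal argument is related to the duality in [10]. We show in addition that the barrier value can be earned without short sales.

The main difficulty is the lower end. The worst market can exploit risks that the investor cannot hedge, so a stopping problem is not enough. We obtain a controller-stopper game (compare [17]) in which the law of the stopping time is prescribed, and we construct a saddle point.

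Section 2 formulates the problem. Section 3 solves the stopping problem and the game. Section 4 derives the strategy and the range of the frontier. Section 5 gives an example, and Section 6 concludes. Technical lemmas are in the Appendix.

## 2 Problem Formulation and Preliminaries

### 2.1 Notation

A prime on a matrix or vector denotes its transpose, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the vector of ones. We write $E[\xi;A]$ for $E[\xi 1_A]$. Filtrations satisfy the usual conditions, and their initial $\sigma$-fields need not be trivial.

The letter $B$ denotes a one-dimensional Brownian motion, and

$$Z_s=e^{-B_s-s/2}.$$

A *stopping rule* is a finite stopping time of some filtration in which $B$ is a Brownian motion. It may therefore be randomized. The class of stopping rules with law $\mu$ is $\mathcal T(\mu)$.

### 2.2 Problem Formulation

Fix a horizon $T$ and a bounded deterministic interest rate $r(\cdot)$. A *market* consists of a filtered probability space, a $d$-dimensional Brownian motion $W$ on it, the bond, and $m\le d$ stocks with prices

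$$dP_i(t)=P_i(t)\Big\{b_i(t)dt+\sum_{j=1}^d\sigma_{ij}(t)dW^j(t)\Big\}. \tag{2}$$

The processes $b$ and $\sigma$ are progressively measurable, $\int_0^T(\|b\|+\|\sigma\|^2)dt<\infty$ a.s., and $\sigma\sigma'$ is invertible. The filtration may be larger than that of $W$. Put $\theta=\sigma'(\sigma\sigma')^{-1}(b-r\mathbf 1)$ and

$$\phi(t)=\arg\min_{u\in\mathbb R^m_+}\|\sigma(t)'u-\theta(t)\|,\qquad \bar\theta(t)=\sigma(t)'\phi(t). \tag{3}$$

Thus $\phi(t)$ is the instantaneous long-only Markowitz fund, and $\bar\theta$ is the projection of $\theta$ on the cone $\sigma'\mathbb R^m_+$. For $m=d$ it is the vector $\bar\theta$ of [19]. The projection satisfies

$$\bar\theta'\theta=\|\bar\theta\|^2,\qquad \pi'(\bar\theta-\theta)\ge0\quad\text{for all }\pi\in\sigma'\mathbb R^m_+. \tag{4}$$

Let $K(t)=\int_0^t\|\bar\theta(v)\|^2dv$ and $K=K(T)$. The following condition is part of our definition of a market.

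**Assumption 2.1** $K<\infty$ a.s.

Let $u(t)$ be the vector of amounts held in the stocks, and put $\pi(t)=e^{-\int_0^tr}\sigma(t)'u(t)$. Wealth and discounted gain are

$$X(t)=e^{\int_0^tr}\big(X_0+G^u(t)\big),\qquad G^u(t)=\int_0^t\pi'(\theta\,dv+dW). \tag{5}$$

**Definition 2.1** A progressively measurable portfolio $u$ is *admissible* if it takes values in $\mathbb R^m_+$ and

$$E\Big[\int_0^T\|\pi\|^2dt+\Big(\int_0^T|\pi'\theta|dt\Big)^2\Big]<\infty.$$

**Definition 2.2** The *slope* $S\in[0,\infty]$ of a market is the supremum of $EG^u(T)/\sqrt{\operatorname{Var}G^u(T)}$ over admissible $u$ with $EG^u(T)>0$. It is zero if there is no such $u$.

Admissible portfolios form a cone. Hence the efficient frontier, understood as the infimum of the variance for each mean, is the half-line of slope $S$ through the riskless return. Minimizing $E(1-\lambda G^u(T))^2$ over $\lambda\ge0$ gives

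$$\frac1{1+S^2}=\inf_uE\big(1-G^u(T)\big)^2. \tag{6}$$

Given a law $\mu$ on $[0,\infty)$, let $\mathfrak M(\mu)$ be the class of markets in which $K$ has law $\mu$. Our problem is to find all slopes that occur in $\mathfrak M(\mu)$, and a rule that guarantees the smallest one.

## 3 Two Problems with a Prescribed Stopping Law

In this section, time $s$ is measured in units of tradeoff. A *control* is a real-valued predictable functional $p$ of $B$ alone such that

$$E\Big[\int_0^\infty p_s^2ds+\Big(\int_0^\infty|p_s|ds\Big)^2\Big]<\infty.$$

Its state $Y=Y^p$, the gap between a target and current wealth, solves

$$dY_s=-p_s(ds+dB_s),\qquad Y_0=1. \tag{7}$$

The process $Y$ is continuous on $[0,\infty]$, $\sup_s|Y_s|$ is square integrable, and $ZY$ is a martingale.

We call $p$ *fractional* if $0\le p\le Y^p$. Equivalently, $p=\kappa Y$ for a predictable $\kappa$ with values in $[0,1]$. In that case $Y^2$ has drift $p^2-2pY\le-p^2$. So $Y^2$ is a supermartingale and $E\int_0^\infty p^2ds\le1$. Moreover $\int_0^\infty p\,ds\le1-\int_0^\infty p\,dB$, so every such $\kappa$ does define a control.

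Fractional controls form a closed, bounded, convex subset of $L^2(ds\,dP)$. For each of them $e^sY_s^2$ is a submartingale, since its drift is $e^s(Y-p)^2$.

The first problem is to maximize

$$C(\tau)=1+E\int_0^\tau Z_s^2ds \tag{8}$$

over $\mathcal T(\mu)$. Note that $C(\tau)=EZ_\tau^2$ whenever $C(\tau)$ is finite. The second problem is the game in which the investor chooses $p$ to minimize $E(Y^p_\tau)^2$ and an opponent chooses $\tau\in\mathcal T(\mu)$ to maximize it.

### 3.1 The Stopping Problem

Let $q_0=\mu(\{0\})$. If $q_0=1$, put $\overline V(\mu)=1$. Otherwise Lemma A.4 gives a lower semicontinuous barrier $\beta$ such that

$$\tau_\beta=\inf\{s>0:B_s\ge\beta(s)\}$$

has the law $\mu$ conditioned on $(0,\infty)$. Using an independent coin, let $\tau^+=0$ with probability $q_0$ and $\tau^+=\tau_\beta$ otherwise. Then $\tau^+\in\mathcal T(\mu)$. The density $e^{-t}Z_t^2$ gives $B$ the drift $-2$ on $[0,t]$, so

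$$\overline V(\mu):=C(\tau^+)=q_0+(1-q_0)\,E\exp\big(\inf\{s>0:B_s\ge\beta(s)+2s\}\big). \tag{9}$$

This number may be infinite.

To see that $\tau^+$ is optimal, fix $t>0$ and $x\in\mathbb R$. Put

$$\Xi_s=x-B_t+B_s,\qquad \rho=\sup\{s\in(0,t]:\Xi_s\ge\beta(s)\},$$

with $\sup\emptyset=0$. By lower semicontinuity, the supremum is attained when it is positive. Every stopping rule satisfies

$$\{\tau>t,\ B_t\le x\}\subset\{\tau>\rho>0\}\cup\{\tau>0,\ \rho=0,\ B_t\le x\}. \tag{10}$$

For $\tau=\tau^+$ the two sides are equal. Indeed, if $\tau^+>\rho>0$, then $B_\rho<\beta(\rho)\le\Xi_\rho$, and so $B_t<x$. On either set on the right we therefore have $B_s\le\Xi_s<\beta(s)$ for $\rho<s\le t$. Hence $\tau^+>t$.

Let $\psi(s)=P(\rho\ge s,\ \rho>0)$. This event depends only on the increments of $B$ after time $s$. By the strong Markov property, the right side of (10) has probability

$$P(\rho>0)-E\psi(\tau)+P(\tau>0)\,P(\rho=0,\ B_t\le x).$$

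This depends only on the law of $\tau$, and it is nondecreasing in the stochastic order. Consequently, if the law of $\tau$ is stochastically at most $\mu$, then

$$P(\tau>t,\ B_t\le x)\le P(\tau^+>t,\ B_t\le x)\quad\text{for all }t>0,\ x\in\mathbb R.$$

Since $Z_t^2$ is a positive decreasing function of $B_t$, we get $E[Z_t^2;\tau>t]\le E[Z_t^2;\tau^+>t]$. Integration over $t$ gives $C(\tau)\le\overline V(\mu)$.

Next we show that the barrier value can be earned with nonnegative controls. Fix $L<\infty$ and let $\tau=\tau_\beta\wedge L$. Under $d\tilde P=e^{-L}Z_L^2dP$, the process $\tilde B_s=B_s+2s$ is a Brownian motion on $[0,L]$. In its filtration $\{\mathcal G_s\}$, write

$$M_s=\tilde E[e^\tau\mid\mathcal G_s]=M_0-\int_0^s\nu\,d\tilde B,\qquad M_0=C(\tau).$$

We claim that $\nu\ge0$. For $a<a'\le L$ and $A\in\mathcal G_a$,

$$\tilde E\Big[\int_a^{a'}\nu_sds;A\Big]=-\tilde E\big[e^\tau(\tilde B_{a'}-\tilde B_a);A\big].$$

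Condition on $\mathcal G_a$, on the Brownian bridge over $[a,a']$, and on the increments after $a'$. Then $\tau$ is a nonincreasing function of the independent centered variable $\tilde B_{a'}-\tilde B_a$. So the right side is nonnegative, which proves the claim.

For $s\le\tau$ put $Y_s=e^{-s}Z_sM_s/M_0$. By Itô's formula, $Y$ solves (7) with

$$p_s=e^{-s}Z_s(M_s+\nu_s)/M_0\ge0.$$

Set $p=0$ after $\tau$. This is a control, because $E\int p^2ds\le\tilde E\int_0^L(M+\nu)^2ds<\infty$. Finally $Y_\tau=Z_\tau/C(\tau)$, so $EY_\tau^2=1/C(\tau)$. We have proved the following.

**Theorem 3.1** *If the law of a stopping rule $\tau$ is stochastically at most $\mu$, then $C(\tau)\le\overline V(\mu)$. If $q_0<1$, then for every $L<\infty$ there is a control $p\ge0$ with $E(Y^p_{\tau_\beta})^2=1/C(\tau_\beta\wedge L)$.*

### 3.2 The Game with Finitely Many Dates

Suppose that $\mu$ puts masses $q_1,\dots,q_n>0$ at dates $0<s_1<\dots<s_n$. Put $s_0=0$ and $\xi_j=Z_{s_j}/Z_{s_{j-1}}$. We build both players' strategies from *levels* $f_1,\dots,f_{n-1}\ge0$, and then fit the levels to $\mu$.

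Define functions on $[0,\infty)$ backwards by

$$
\begin{aligned}
y_n(z)&=z,\\
g_{j-1}(z)&=E[\xi_j\,y_j(z\xi_j)],&&1\le j\le n,\\
y_j(z)&=\min\{g_j(z),\ \max(z,f_j)\},&&1\le j<n,
\end{aligned} \tag{11}
$$

and put $y_0=g_0$. By induction, each $y_j$ and $g_j$ is nondecreasing in $z$, is jointly continuous in $z$ and the levels, and lies between $z$ and $e^{s_n-s_j}z$. The ratios $y_j(z)/z$ and $g_j(z)/z$ are nonincreasing.

Since $\xi_{j+1}$ has full support and $y_{j+1}$ is unbounded, $g_j$ is strictly increasing. Also $g_j(z)\ge e^{s_{j+1}-s_j}z$. Therefore

$$\zeta_j=g_j^{-1}(f_j)$$

is continuous in the levels, and $0<\zeta_j<f_j$ when $f_j>0$. Put $\zeta_n=f_n=0$. For $1\le j<n$, the function $y_j$ equals $g_j$ on $[0,\zeta_j]$, equals $f_j$ on $[\zeta_j,f_j]$, and equals $z$ on $[f_j,\infty)$.

Introduce the convex functions and constants

$$v_j(z)=2\int_0^zy_j,\qquad w_j(z)=2\int_0^zg_j,\qquad c_j=2\int_0^\infty\big(y_j(z)-z\big)dz\quad(j\ge1).$$

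They satisfy

$$w_{j-1}(z)=Ev_j(z\xi_j),\qquad v_j\le w_j\ \ (j<n),\qquad v_j(z)\le z^2+c_j\ \ (j\ge1). \tag{12}$$

For $j\ge1$, the first inequality is an equality on $[0,\zeta_j]$ and the second is an equality on $[f_j,\infty)$. Also $v_0=w_0$.

**The opponent's rule.** Let $\alpha_1,\dots,\alpha_n$ be independent uniform variables on $[0,1]$, independent of $B$. Start with $N_0=1$. At date $s_j$, if play has not stopped, put $N_j^-=N_{j-1}\xi_j$ and

$$\text{stop if and only if}\quad N_j^-\ge\zeta_j+\alpha_j(f_j-\zeta_j). \tag{13}$$

Put $N_j=\max(N_j^-,f_j)$ on stopping, and $N_j=\min(N_j^-,\zeta_j)$ otherwise. Thus a value inside $(\zeta_j,f_j)$ moves to one of the endpoints with no change of mean, and other values stay in place. Let $J$ be the index at which play stops, and let $\tau^*=s_J$.

**Fitting the levels.** Let $\lambda_j=q_j/(q_j+\dots+q_n)$ and

$$F_j=P(J=j)-\lambda_jP(J\ge j),\qquad 1\le j<n.$$

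Equality in (13) has probability zero, so the $F_j$ are continuous in the levels. If $f_j=0$, play cannot go beyond $s_j$, and $F_j\ge0$.

At each date, the values of $N_j$ that continue lie below those that stop. By induction, $E[N_j;J\ge j]\le P(J\ge j)$. Hence

$$f_jP(J=j)\le P(J\ge j),$$

and $F_j\le0$ when $f_j=1/\lambda_j$. The Poincaré–Miranda theorem now gives levels in $\prod_j[0,1/\lambda_j]$ at which all the $F_j$ vanish. We fix such levels. Then $\tau^*\in\mathcal T(\mu)$.

The functions $z$, $zy_j(z)$ and $v_j(z)$ are affine on $[\zeta_j,f_j]$. By (11) and the equality cases in (12), the sequences $N_jy_j(N_j)$ and $v_j(N_j)$, stopped at $J$, are martingales. Since $N_J\ge f_J$, we obtain

$$V:=g_0(1)=EN_J^2,\qquad w_0(1)=V+\sum_jq_jc_j. \tag{14}$$

For any control $p$, the sequence $N_jY^p_{s_j}$ stopped at $J$ is also a martingale, because $p$ does not depend on the $\alpha_j$. So $E[N_JY^p_{\tau^*}]=1$. The Cauchy–Schwarz inequality gives

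$$E(Y^p_{\tau^*})^2\ge1/V.$$

**The investor's rule.** We describe $\hat Y=VY$, which starts at $V$. Given $\hat Y_{s_{j-1}}$, let $z=g_{j-1}^{-1}(\hat Y_{s_{j-1}})$. On $[s_{j-1},s_j]$ put

$$\hat Y_s=\Gamma\big(s,\,zZ_s/Z_{s_{j-1}}\big),\qquad \Gamma(s,x)=E\big[Z_{s_j-s}\,y_j(xZ_{s_j-s})\big].$$

This agrees with the given value at $s_{j-1}$ and ends at $\hat Y_{s_j}=y_j(z\xi_j)$. The function $\Gamma$ is smooth for $s<s_j$ and $x>0$, and $Z\hat Y$ is a martingale. Itô's formula therefore gives

$$d\hat Y=-x\Gamma_x\,(ds+dB).$$

Since $\Gamma$ is nondecreasing in $x$ and $\Gamma/x$ is nonincreasing, $0\le x\Gamma_x\le\Gamma$. Hence $p^*=x\Gamma_x/V$, extended by zero after $s_n$, is fractional.

For a function $v$ on $[0,\infty)$, write $v^\sharp(y)=\sup_{x\ge0}\{2xy-v(x)\}$. By convexity,

$$v_j^\sharp(y_j(x))=2xy_j(x)-v_j(x),$$

and likewise for $w_j$ and $g_j$. Let $\tau\in\mathcal T(\mu)$ have filtration $\{\mathcal G_s\}$. By (11) and (12),

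$$E\big[v_j^\sharp(\hat Y_{s_j})\mid\mathcal G_{s_{j-1}}\big]=2zg_{j-1}(z)-w_{j-1}(z)=w_{j-1}^\sharp(\hat Y_{s_{j-1}})\le v_{j-1}^\sharp(\hat Y_{s_{j-1}}).$$

Also $v_j^\sharp(y)\ge y^2-c_j$ for $y\ge0$ and $j\ge1$. Optional sampling and (14) yield

$$E\hat Y_\tau^2\le w_0^\sharp(V)+\sum_jq_jc_j=2V-w_0(1)+\sum_jq_jc_j=V.$$

That is, $E(Y_\tau^{p^*})^2\le1/V$. So $(p^*,\tau^*)$ is a saddle point, and we put $\underline V(\mu)=g_0(1)$.

**Remark 3.1** When both rules are used, $\hat Y_{s_j}=y_j(N_j^-)$ up to the stopping date. The opponent stops if this gap exceeds $f_j$, continues if it is below $f_j$, and randomizes at equality. The investor responds with partial insurance, which holds the gap at $f_j$ over a whole range of outcomes.

### 3.3 The Game with an Arbitrary Law

Let $\mu$ be any law on $[0,\infty)$, and let $\mu_k$ be its image under

$$s\mapsto[s]_k=\min\{k,(\lfloor ks\rfloor+1)/k\}.$$

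Section 3.2 gives saddle points $(p^k,\tau^k)$ for $\mu_k$, with values $\ell_k=1/\underline V(\mu_k)\le1$. Every subsequence has a further subsequence along which:

- $\ell_k$ converges to some $\ell$;
- $p^k$ converges weakly in $L^2$ to a fractional control $p^*$;
- $(B,\tau^k)$ converges in law to $(B,\tau^*)$ with $\tau^*\in\mathcal T(\mu)$, by Lemma A.3.

The same lemma gives $E(Y^p_{\tau^*})^2=\lim E(Y^p_{\tau^k})^2\ge\ell$ for every control $p$.

Now take $\tau\in\mathcal T(\mu)$ and $L\le k-1$. Then $[\tau]_k\in\mathcal T(\mu_k)$, and $0<[\tau]_k-\tau\le1/k$ on $\{\tau\le L\}$. The submartingale property of $e^sY_s^2$ gives

$$E\big[(Y^{p^k}_\tau)^2;\tau\le L\big]\le e^{1/k}E\big(Y^{p^k}_{[\tau]_k}\big)^2\le e^{1/k}\ell_k.$$

The left side is a convex continuous function of the control in $L^2$, so it is weakly lower semicontinuous. Letting $k\to\infty$ and then $L\to\infty$, we find $E(Y_\tau^{p^*})^2\le\ell$.

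Thus $\ell$ is the value of the game, and it does not depend on the subsequence. Taking $\tau$ independent of $B$ shows that $\ell\ge\int e^{-s}\mu(ds)>0$. This proves the next theorem.

**Theorem 3.2** *For every law $\mu$ on $[0,\infty)$, the limit $\underline V(\mu)=\lim_k\underline V(\mu_k)$ exists in $[1,\infty)$. There are a fractional control $p^*=\kappa^*Y^{p^*}$ and a rule $\tau^*\in\mathcal T(\mu)$ such that*

$$E\big(Y_\tau^{p^*}\big)^2\le\frac1{\underline V(\mu)}\le E\big(Y^p_{\tau^*}\big)^2 \tag{15}$$

*for all $\tau\in\mathcal T(\mu)$ and all controls $p$ of either sign. For the laws of Section 3.2, $\underline V(\mu)=g_0(1)$.*

## 4 Efficient Strategies and Efficient Frontier

We now return to calendar time. By Lemma A.1, every market determines a Brownian motion $B$ for which $K$ is a stopping rule. The quantity $B_{K(t)}+K(t)$ is the cumulative excess return of the fund $\phi$, so it is observable.

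### 4.1 One Strategy for All Markets

Take $\kappa^*$ from Theorem 3.2. For $\lambda>0$ consider

$$u^*(t)=\kappa^*_{K(t)}\,\phi(t)\Big[(X_0+\lambda)e^{\int_0^tr}-X(t)\Big]. \tag{16}$$

By Lemma A.1, this portfolio is admissible and its gain is $\lambda(1-Y^{p^*}_{K(t)})$. In a market of $\mathfrak M(\mu)$, write $Y=Y_K^{p^*}$ and $\underline S=\sqrt{\underline V(\mu)-1}$. By (15), $EY^2\le1/\underline V(\mu)$. The Cauchy–Schwarz inequality in the plane gives

$$EY+\underline S\sqrt{\operatorname{Var}Y}\le\sqrt{(1+\underline S^2)\,EY^2}\le1.$$

In terms of wealth, this reads as follows.

**Theorem 4.1** *In every market of $\mathfrak M(\mu)$, the rule (16) is admissible and satisfies*

$$EX(T)\ge X_0e^{\int_0^Tr}+\sqrt{\underline V(\mu)-1}\,\sqrt{\operatorname{Var}X(T)}. \tag{17}$$

*The functional $\kappa^*$ takes values in $[0,1]$ and is determined by $\mu$ alone.*

**Remark 4.1** With $\kappa^*\equiv1$, (16) is the efficient feedback of [19]. Protection against random coefficients changes the size of the stock position but not its composition.

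### 4.2 The Range of the Efficient Frontier

Let a market belong to $\mathfrak M(\mu)$. Section 4.1 and (6) give $1+S^2\ge\underline V(\mu)$.

For the upper bound, note that $dZ_{K(t)}=-Z_{K(t)}\bar\theta'dW$. For admissible $u$, the product $Z_{K(t)}(1-G^u(t))$ has drift $Z_{K(t)}\pi'(\bar\theta-\theta)$, which is nonnegative by (4). If $C(K)<\infty$, both factors have square-integrable suprema, so the product is a submartingale. Hence $1\le C(K)\,E(1-G^u(T))^2$. By Theorem 3.1,

$$1+S^2\le C(K)\le\overline V(\mu). \tag{18}$$

Lemma A.2 turns any stopping rule $\tau$ into a one-stock market $\mathcal M(\tau)$ with tradeoff $\tau$. By that lemma and (15), $\mathcal M(\tau^*)$ attains the lower bound. If $q_0=0$, Theorem 3.1 with $L\to\infty$ shows that $\mathcal M(\tau_\beta)$ attains the upper bound.

Suppose that $0<q_0<1$. Take one stock with $\sigma=1$, and let $b=r$ on $[0,T/2]$. Choose $a$ so that $A=\{W(T/2)>a\}$ has probability $q_0$. On $A$ keep $b=r$. Off $A$ run $\mathcal M(\tau_\beta)$ during $[T/2,T]$. Put

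$$C_L=C(\tau_\beta\wedge L),\qquad V_L=q_0+(1-q_0)C_L.$$

During the first half, replicate the digital payoff for which $1-G^u(T/2)$ equals $1/V_L$ on $A$ and $C_L/V_L$ off $A$. This gain has mean zero and is nondecreasing in $W(T/2)$, so its hedge is a long position. Off $A$, continue with $C_L/V_L$ times the control of Theorem 3.1. Then $E(1-G^u(T))^2=1/V_L$, which tends to $1/\overline V(\mu)$. The case $q_0=1$ is trivial.

To obtain intermediate values, choose between the two extremal markets by a coin observed at time zero. The infimum in (6) is affine in the probability of heads.

Finally, a rule independent of $B$ gives

$$\underline V(\mu)\le\Big(\int e^{-s}\mu(ds)\Big)^{-1}\le\int e^s\mu(ds)\le\overline V(\mu).$$

The middle inequality is strict unless $\mu$ is a point mass. For a point mass at $k$, we have $\overline V=e^k$, and $\kappa\equiv1$ in (15) gives $\underline V\ge e^k$. We arrive at the main result.

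**Theorem 4.2** *For every law $\mu$ on $[0,\infty)$,*

$$\{1+S^2:\text{ the market belongs to }\mathfrak M(\mu)\}=\big[\underline V(\mu),\overline V(\mu)\big].$$

*Every value is attained in a market with one stock, $\sigma=1$ and $b\ge r$. If $\mu$ has bounded support, $b$ can be taken bounded. The interval is a single point if and only if $\mu$ is a point mass, and then (1) holds.*

In particular, the slope in (17) is the best that can be guaranteed, even by an investor who is told the full dynamics of the market.

**Remark 4.2** For the laws of Section 3.2, the lower end is also attained in a one-stock market that would be complete if short sales were allowed. Work in the filtration of $B$, on the time scale $[0,\infty)$ of Lemma A.2, with excess return $a_sds+dB_s$. Keep $a=1$ until $\int a\,ds$ reaches the next $s_j$. Then pause with $a=0$ for as long as $Z\in(\zeta_j,f_j)$. Set $a=0$ for good at the first time $\rho$ at which a pause, possibly of zero length, ends with $Z\ge f_j$.

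The values of $Z$ at the ends of the pauses are distributed as the $N_j$. So $K$ has law $\mu$, and $Z_{s\wedge\rho}$ is a square-integrable martingale with $EZ_\rho^2=\underline V(\mu)$. For a position $p\ge0$, the product $Z_{s\wedge\rho}(1-G_s)$ has drift $Zp(1-a)\ge0$ before $\rho$ and zero afterwards. The argument for (18) gives $1+S^2\le\underline V(\mu)$. Thus the short-selling prohibition alone can do as much harm as any unhedgeable risk.

**Remark 4.3** The two bounds use the constraint only through (4) and the admissibility of positive multiples of $\phi$. They therefore hold without constraints as well, with $\bar\theta=\theta$. Both ends remain attained, because (15) and Lemma A.2 allow controls of either sign.

The same fund serves investors with other preferences. Let $U:\mathbb R\to\mathbb R$ be concave with at most quadratic growth. The laws of $(B,\tau)$ with $\tau\in\mathcal T(\mu)$ form a convex set, which is compact by Lemma A.3. The payoff $EU(1-Y^p_\tau)$ is concave in $p$, and it is affine and continuous in this law. The minimax theorem [11] gives

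$$\sup_{p\ge0}\ \min_{\tau\in\mathcal T(\mu)}EU(1-Y^p_\tau)=\min_{\tau\in\mathcal T(\mu)}\ \sup_{p\ge0}EU(1-Y^p_\tau).$$

By Lemma A.1, the portfolios $u_p(t)=e^{\int_0^tr}p_{K(t)}\phi(t)$ guarantee any value below the left side throughout $\mathfrak M(\mu)$. By Lemma A.2, the right side is the optimal value of one market in that class. This proves a mutual fund theorem in the maximin sense.

**Theorem 4.3** *For every law $\mu$ on $[0,\infty)$ and every concave $U:\mathbb R\to\mathbb R$ of at most quadratic growth,*

$$\min_{\mathfrak M(\mu)}\ \sup_uEU\big(G^u(T)\big)=\sup_{p\ge0}\ \inf_{\mathfrak M(\mu)}EU\big(G^{u_p}(T)\big).$$

### 4.3 Closed-Form Bounds and Long Horizons

For a constant $\kappa>0$ with $\kappa\ne1$, put

$$\gamma=\kappa+1,\qquad a_\kappa=\frac{\kappa(\kappa+1)}{\kappa-1},\qquad H_\kappa(\mu)=\Big(\int e^{a_\kappa s}\mu(ds)\Big)^{\frac{\kappa-1}{\kappa+1}}.$$

The process $\mathcal E_s=e^{-\gamma B_s-\gamma^2s/2}$ satisfies $E\mathcal E_\tau\le1$ for every stopping rule.

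For $\kappa>1$, we have $Z_s^2=\mathcal E_s^{2/\gamma}e^{\kappa s}$. Hölder's inequality at $\tau\wedge L$, followed by $L\to\infty$, gives $C(\tau)\le H_\kappa(\mu)$ on $\mathcal T(\mu)$. This is the classical moment estimate for stochastic exponentials; see [13].

For $\kappa<1$, the constant fraction $\kappa$ gives $Y_s^2=\mathcal E_s^{2\kappa/\gamma}e^{-\kappa s}$. Hölder's inequality gives $EY_\tau^2\le1/H_\kappa(\mu)$ on $\mathcal T(\mu)$. Hence

$$\sup_{0<\kappa<1}H_\kappa(\mu)\le\underline V(\mu)\le\overline V(\mu)\le\inf_{\kappa>1}H_\kappa(\mu). \tag{19}$$

We show that the outer bounds have the exact growth rates under the following hypothesis on a family of laws $\mu_T$.

**Assumption 4.1** The limit $\Lambda(a)=\lim_{T\to\infty}T^{-1}\log\int e^{as}\mu_T(ds)$ exists and is finite for all real $a$. The function $\Lambda$ is differentiable and strictly convex.

This holds, for example, when the yearly tradeoffs are bounded, nonconstant, independent and identically distributed.

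Let $I$ be the Legendre transform of $\Lambda$. Let $(k_-,k_+)$ be the range of the derivative $\dot\Lambda$, and let $\bar k=\dot\Lambda(0)>0$. The function $I$ is convex and superlinear, is continuous on $(k_-,k_+)$, and vanishes only at $\bar k$. The Gärtner–Ellis theorem [8] gives

$$\liminf_{T\to\infty}T^{-1}\log\mu_T(TO)\ge-\inf_OI$$

for every open set $O$. The growth rate of $H_\kappa(\mu_T)$ is

$$h(\kappa):=\frac{\kappa-1}{\kappa+1}\Lambda(a_\kappa)=\kappa s-\frac{\kappa-1}{\kappa+1}I(s),\qquad s=\dot\Lambda(a_\kappa). \tag{20}$$

**The lower end.** Let $h^*=\sup_{0<\kappa<1}h(\kappa)$. Letting $\kappa\uparrow1$ in (20) shows that $h^*\ge k_-$. Fix $0<\varepsilon<\bar k$. Choose

$$k_-=t_0<t_1<\dots<t_{n+1}<\bar k$$

with steps at most $\varepsilon$, and put $x_i=\sqrt{2t_iI(t_i)}$ for $1\le i\le n$. Take $t_n$ so close to $\bar k$ that $2x_n<t_n-\varepsilon$. For large $T$, the events $A_i=\{-B_{Tt_i}>Tx_i\}$ satisfy

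$$P(A_i)\le e^{-TI(t_i)}\le\mu_T\big([Tt_i,Tt_{i+1})\big).$$

So there is $\tau\in\mathcal T(\mu_T)$ with $\tau<Tt_{i+1}$ on $A_i$ for each $i$. To construct it, assign the mass of $[0,Tt_1)$ by a coin at time zero. At time $Tt_i$, select among the unassigned outcomes a set of probability $\mu_T([Tt_i,Tt_{i+1}))$ that contains the unassigned part of $A_i$. Assign the remainder at time $Tt_{n+1}$. Within each interval, draw $\tau$ independently from the conditional law.

Let $\rho=\tau\wedge Tt_{n+1}$ and $D=\{\tau\ge Tt_{n+1}\}\subset A_n^c$. Then

$$E[Z_\rho^2;D]\le e^{T(\varepsilon+2x_n-t_n)}\to0.$$

For $Y=Y^{p^*}$ we have $E[Z_\rho Y_\rho]=1$ and $EY_\rho^2\le1$. Splitting the first expectation over $D^c$ and $D$ gives

$$1\le\big(EZ_\rho^2/\underline V(\mu_T)\big)^{1/2}+E[Z_\rho^2;D]^{1/2}.$$

Thus $\underline V(\mu_T)\le4EZ_\rho^2$ for large $T$.

For each $i$, choose $\kappa\in(0,1)$ with $\dot\Lambda(a_\kappa)=t_i$. On $A_i^c$ we have $-2B_{Tt_i}\le-\gamma B_{Tt_i}+(1-\kappa)Tx_i$. Also $x_i\le I(t_i)/\gamma+\gamma t_i/2$. Therefore

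$$\frac1T\log E[Z_{Tt_i}^2;A_i^c]\le(1-\kappa)x_i+\frac{\gamma^2t_i}2-t_i\le\kappa t_i+\frac{1-\kappa}{1+\kappa}I(t_i)\le h^*.$$

For $Tt_{i+1}\le s\le Tt_{i+2}$ we have $\{\tau>s\}\subset A_i^c$, and so $E[Z_s^2;\tau>s]\le e^{T(h^*+2\varepsilon)}$. For $s\le Tt_2$ the same bound follows from $EZ_s^2=e^s$ and $t_2\le h^*+2\varepsilon$. By (8),

$$\limsup_{T\to\infty}T^{-1}\log\underline V(\mu_T)\le h^*+2\varepsilon.$$

**The upper end.** For $\kappa>1$, put $s=\dot\Lambda(a_\kappa)>\bar k$ and $\Delta(\kappa)=\gamma^2s/2-I(s)$. Suppose that $\Delta(\kappa)\ge0$. By convexity, $I(t)\le\gamma^2t/2$ on $[\bar k,s]$. The Gärtner–Ellis bound on a fine finite grid, together with monotonicity in $t$, gives

$$\mu_T\big((t,\infty)\big)\ge e^{-\varepsilon T-\gamma^2t/2},\qquad 0\le t\le sT,$$

for large $T$. With an independent probability $e^{-\varepsilon T-\gamma}$, let

$$\tau=sT\wedge\inf\{t:B_t\ge1-\gamma t\},$$

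and otherwise let $\tau=0$. Since $P(B_t<1-\gamma t)\le e^{\gamma-\gamma^2t/2}$, the law of $\tau$ is stochastically at most $\mu_T$.

A driftless Brownian motion stays below $1$ on $[0,sT]$ and ends above $-T^{2/3}$ with probability of order $T^{-1/2}$. By Girsanov's theorem, $B$ stays below $1-\gamma t$ on that interval with probability at least $e^{-\gamma^2sT/2-o(T)}$. On this event $Z_{sT}^2\ge e^{(2\gamma-1)sT-2}$. Applying Theorem 3.1 and letting $\varepsilon\downarrow0$, we get

$$\liminf_{T\to\infty}\frac1T\log\overline V(\mu_T)\ge\Big(2\gamma-1-\frac{\gamma^2}2\Big)s=h(\kappa)-\frac{\kappa-1}{\kappa+1}\Delta(\kappa).$$

At $\kappa=1+\sqrt2$ we have $a_\kappa=\gamma^2/2$, so $\Delta=\Lambda(a_\kappa)>0$. If the continuous function $\Delta$ vanishes in $(1,1+\sqrt2)$, we use that point. Otherwise it is positive throughout this interval. Superlinearity of $I$ then bounds $s$ and $\Delta$ there, and we let $\kappa\downarrow1$. In both cases the lower limit is at least $\inf_{\kappa>1}h(\kappa)$.

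Together with (19), these estimates give the following result.

**Theorem 4.4** *Under Assumption 4.1,*

$$\lim_{T\to\infty}\frac{\log\underline V(\mu_T)}T=\sup_{0<\kappa<1}h(\kappa),\qquad\lim_{T\to\infty}\frac{\log\overline V(\mu_T)}T=\inf_{\kappa>1}h(\kappa),$$

*where*

$$h(\kappa)=\frac{\kappa-1}{\kappa+1}\,\Lambda\Big(\frac{\kappa(\kappa+1)}{\kappa-1}\Big).$$

*In particular, constant fractions in (16) come arbitrarily close to the best guaranteed growth rate.*

## 5 An Example

For $x,c>0$, let $\mu$ be the inverse Gaussian law of the first time at which $B_s+cs$ reaches $x$. It has mean $x/c$ and variance $x/c^3$. Its moment generating function is

$$\int e^{as}\mu(ds)=\exp\big\{x\big(c-\sqrt{c^2-2a}\big)\big\},\qquad a\le c^2/2,$$

and is infinite for larger $a$.

The barrier is $\beta(s)=x-cs$. By (9),

$$\overline V(\mu)=\exp\big\{x\big(c-2-\sqrt{(c-2)^2-2}\big)\big\}\quad\text{if }c\ge2+\sqrt2,$$

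and $\overline V(\mu)=\infty$ otherwise.

For the lower end, put

$$\kappa=\sqrt{(c+2)^2-2}-c-1\in(0,1).$$

Then $\kappa^2+2(c+1)\kappa=2c+1$. Hence $a_\kappa=-(2c+1)$ and $H_\kappa(\mu)=e^{(1-\kappa)x}$.

The rule $\tau^-=\inf\{s:B_s=cs-x\}$ also has law $\mu$. The change of drift used in (9) gives $C(\tau^-)=e^{(1-\kappa)x}$. Applying (18) in $\mathcal M(\tau^-)$ and comparing with (19), we obtain

$$\underline V(\mu)=\exp\big\{x\big(c+2-\sqrt{(c+2)^2-2}\big)\big\}.$$

So the constant fraction $\kappa$ is exactly optimal in the game.

Take $x=8$ and $c=4$. The tradeoff then has mean $2$ and standard deviation about $0.35$.

| Market | $\log(1+S^2)$ | Slope $S$ |
|---|---|---|
| Worst market with this law | $8(6-\sqrt{34})$ | $1.69$ |
| Constant tradeoff with the same mean | $2$ | $2.53$ |
| Best market with this law | $8(2-\sqrt2)$ | $10.37$ |

In the best market the risk premium ends early after gains. In the worst it ends early after losses. The fraction $\kappa=\sqrt{34}-5\approx0.83$ guarantees the slope $1.69$ in every market with this law.

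## 6 Conclusion

For continuous Itô prices with nondegenerate volatility and a deterministic interest rate, the law of the tradeoff confines the long-only efficient frontier to an interval of slopes. We have identified this interval and shown that all of it occurs. A scaled version of the feedback of [19] guarantees its lower end without a model for the evolution of the coefficients.

For a general law, the optimal fraction is obtained as a limit of the finite-date rules. We have not shown that it depends only on current wealth and accumulated tradeoff. The corresponding ranges for random interest rates and for prices with jumps are also left open.

## Appendix

### Time changes

**Lemma A.1** *In any market, after enlarging the probability space if necessary, there is a Brownian motion $B$ such that $\int_0^t\bar\theta'dW=B_{K(t)}$ and $K$ is a stopping rule. For every control $p\ge0$, the portfolio $u_p(t)=e^{\int_0^tr}p_{K(t)}\phi(t)$ is admissible, and $G^{u_p}(t)=1-Y^p_{K(t)}$.*

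*Proof.* The first assertion is the Dambis–Dubins–Schwarz theorem [23, Chapter V, §1]. The path of $B$ up to $K(t)$ is known at time $t$, so $u_p$ is progressively measurable in the original filtration. Here $\pi=p_{K(t)}\bar\theta$, and (4) gives

$$dG^{u_p}=p_{K(t)}\big(dK(t)+dB_{K(t)}\big).$$

The change of time in these integrals gives the formula for the gain. It also turns the two integrals in Definition 2.1 into $\int_0^Kp^2ds$ and $\int_0^Kp\,ds$. ∎

**Lemma A.2** *For every stopping rule $\tau$ there is a market $\mathcal M(\tau)$ with one stock, $\sigma=1$, $b\ge r$ and $K=\tau$, such that*

$$\sup_uEU\big(G^u(T)\big)=\sup_{p\ge0}EU(1-Y_\tau^p)$$

*for every concave $U:\mathbb R\to\mathbb R$ of at most quadratic growth. If $\tau$ is bounded, $b$ can be taken bounded. The identity also holds when the sign constraints on $u$ and $p$ are both removed.*

*Proof.* Let $\{\mathcal G_s\}$ be the smallest filtration to which $B$ is adapted and for which $\tau$ is a stopping time. Take a $C^1$ bijection $k:[0,T)\to[0,\infty)$ with $\dot k>0$. If $\tau\le L$ for some $L>0$, we may use $k(t)=Lt/T$ instead. Put

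$$\mathcal F_t=\mathcal G_{k(t)},\qquad dW(t)=\dot k(t)^{-1/2}dB_{k(t)},\qquad b(t)=r(t)+\dot k(t)^{1/2}1_{\{k(t)\le\tau\}}.$$

Then $K=\tau$. Terminal gains have the form

$$\int_0^\tau p\,(ds+dB)+\int_\tau^{k(T)}p\,dB,$$

where $p$ may be taken $\mathcal G$-predictable. By Jensen's inequality, dropping the second term does not lower expected utility.

On $(0,\tau]$, every $\mathcal G$-predictable process agrees with a predictable functional of $B$ [16, Chapter IV]. Truncate this functional at height $n$ and at time $n$. This gives controls, which can be taken nonnegative if $p$ is. Their gains at $\tau$ converge in $L^2$ by dominated convergence, so the expected utilities converge. Conversely, every nonnegative control stopped at $\tau$ gives an admissible portfolio. The argument without sign constraints is identical. ∎

### Stopping rules

The next lemma is a form of the Baxter–Chacon compactness theorem [2].

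**Lemma A.3** *Let $\tau^k$ be stopping rules whose laws converge weakly to a law $\mu$ on $[0,\infty)$. Along a subsequence, $(B,\tau^k)$ converges in law to $(B,\tau)$ for some $\tau\in\mathcal T(\mu)$. Along any such subsequence,*

$$EU(1-Y^p_{\tau^k})\to EU(1-Y^p_\tau)$$

*for every control $p$ and every continuous $U$ of at most quadratic growth.*

*Proof.* The joint laws are tight. For each $s$, the increments of $B$ after $s$ are independent of $(B_{\cdot\wedge s},\tau^k\wedge s)$. This independence passes to weak limits. Hence $B$ is a Brownian motion in the augmented right-continuous filtration generated by $(B_{\cdot\wedge s},\tau\wedge s)$, and $\tau$ is a stopping time of that filtration.

The map from the path of $B$ to the path $s\mapsto U(1-Y_s^p)$ is integrable, with values in $C[0,\infty]$. It can be approximated in $L^1$ by bounded continuous maps, for which the asserted convergence is immediate. The error is uniform in $k$, because the law of $B$ is fixed. ∎

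**Lemma A.4** *For every law on $(0,\infty)$ there is a lower semicontinuous function $\beta:(0,\infty)\to[-\infty,\infty]$ such that $\inf\{s>0:B_s\ge\beta(s)\}$ has that law.*

This is the existence theorem for the inverse first-passage problem. It goes back to Anulova [1], and the one-sided form used here is proved in [10].
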